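\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\val}{val}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\LARGE\bf Small Fibonacci automata for Wythoff game\\[.1in]
with any finite set of terminal positions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
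\end{center}

\vskip .2in
\begin{abstract}
Renard and Rigo studied the variant $K^\ell$ of Wythoff game in which the positions with $x+y\le\ell$ are terminal. They proved that its $\PP$-positions are Wythoff pairs up to a bounded correction, and that the correction is Fibonacci-automatic for $\ell\le4$. We show that it is Fibonacci-automatic for every $\ell$, and for every way of declaring the terminal positions winning or losing. Moreover, $O(\ell\log^3\ell)$ states always suffice, and $K^\ell$ requires $\Omega(\ell)$ states. For $K^\ell$ we also write the correction explicitly.

In contrast, once $\ell$ is treated as a variable, addition and the $\PP$-positions of $K^\ell$ define multiplication. Hence no automaton recognizes the whole family in a numeration system with regular addition. Finally, none of these games has a redundant move.
\end{abstract}

\section{Introduction}

Numeration systems often explain the winning strategy of a take-away game. In Wythoff game, a queen on $\N^2$ is moved from $(x,y)$ to $(x-i,y)$, $(x,y-i)$ or $(x-i,y-i)$ with $i>0$, and whoever reaches $(0,0)$ wins. Up to symmetry, the $\PP$-positions (those lost by the player about to move) are the pairs $(\lfloor n\phi\rfloor,\lfloor n\phi^2\rfloor)$, where $\phi=(1+\sqrt5)/2$. A finite automaton recognizes them from their Fibonacci representations \cite{Fraenkel}, so a prover such as {\tt Walnut} can decide their first-order properties \cite{Shallit}. We ask whether this survives a change of the terminal positions, and at what cost in states.

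\begin{definition}
Let $\ell\ge1$, $\Delta_\ell=\{(x,y)\in\N^2\mid x+y\le\ell\}$ and $T\subseteq\Delta_\ell$. The game $K^{\ell,T}$ is played with Wythoff's moves and stops when the queen enters the set $\Delta_\ell$ of \emph{terminal} positions. The player who made that move wins if the queen is in $T$, and loses otherwise. We write $K^\ell$ for $K^{\ell,\Delta_\ell}$.
\end{definition}

The set $\PP$ of $\PP$-positions thus satisfies $\PP\cap\Delta_\ell=T$, and a non-terminal position is in $\PP$ exactly when none of its options is. Any game obtained from Wythoff game by prescribing the outcomes of finitely many positions has the same $\PP$-positions as some $K^{\ell,T}$: take a triangle containing these positions, and let $T$ consist of its $\PP$-positions. No symmetry is assumed.

Komaki, Miyadera and Murakami \cite{KMM1} solved $K^2$ by means of Hofstadter's $G$-sequence. Renard and Rigo \cite[Thm.~17, Cor.~19]{RR} described the non-terminal $\PP$-positions $(a_n,b_n)_{n\ge0}$ of $K^\ell$, with $a_n<b_n$, by a recursion. They deduced that
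\begin{equation}\label{eq:RR}
a_n=\lfloor(n+\ell)\phi\rfloor+\lambda_\ell(n),\qquad b_n=a_n+n+\ell+1,
\end{equation}
with $\lambda_\ell$ bounded. By guessing automata and checking them with {\tt Walnut}, they obtained Fibonacci-automatic descriptions for $\ell\le4$ and morphic codings for $\ell\le3$. They expected such results for all $\ell$, over growing alphabets.

Three other works are close to ours. Komaki et al.\ \cite{KMM2} have since expressed the gaps $a_{n+1}-a_n$ as a concatenation of $\ell$th powers of finite Fibonacci words, which yields a blockwise formula for $a_n$ (their proof is written for $\ell=5$). Much earlier, Fraenkel and Krieger \cite{FK} showed that, for recursions of this kind, the deviation from a Beatty sequence eventually takes one or three consecutive values, and they described its pattern. For arbitrary finite alterations, Hu, Sleator and Tsin \cite{HST} proved that $\PP$ agrees with a translate of the Wythoff set up to a subset of relative density zero. To our knowledge, neither automaticity for general $\ell$ nor a bound on the size of the automata has been stated.

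Our main result gives both, for every $T$. Automata are deterministic and read Fibonacci representations, most significant digit first. The terminology is recalled in Section~\ref{ssec:notation}.

\begin{theorem}\label{thm:main}
Let $\ell\ge2$ and $T\subseteq\Delta_\ell$. Apart from at most $2\ell+1$ positions with $|x-y|\le\ell$, the non-terminal $\PP$-positions of $K^{\ell,T}$ are
\[
\bigl(\lfloor d\phi\rfloor+g(d),\lfloor d\phi^2\rfloor+g(d)\bigr)\quad\text{and}\quad
\bigl(\lfloor d\phi^2\rfloor+g'(d),\lfloor d\phi\rfloor+g'(d)\bigr),\qquad d>\ell,
\]
for integer sequences $g,g'$, which we set to $0$ for $d\le\ell$. With absolute implied constants:
\begin{enumerate}
\item The sequences $g$ and $g'$ are Fibonacci-automatic, with $O(\ell\log^3\ell)$ states.
\item The word that lists, for $x=\ell+1,\ell+2,\ldots$, a letter $a$ if $x=\lfloor d\phi\rfloor+g(d)$ for some $d>\ell$ and a letter $b$ otherwise, is a coding of a fixed point of a $\varphi$-morphism on $O(\ell\log^3\ell)$ letters.
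\item The non-terminal $\PP$-positions are recognized by a DFA with $O(\ell\log^4\ell)$ states.
\end{enumerate}
For the game $K^\ell$, each of these three descriptions requires $\Omega(\ell)$ states or letters.
\end{theorem}

The worst-case size is therefore $\ell^{1+o(1)}$. Our second result identifies the function $\lambda_\ell$ in \eqref{eq:RR}. We index the Fibonacci numbers by $F_{-2}=0$, $F_{-1}=F_0=1$, $F_1=2$, and so on.

\begin{theorem}\label{thm:explicit}
Let $\ell\ge1$ and $S_\ell=\{(m,y)\in\N^2\mid y\le\ell<m<\phi y\}$. In the game $K^\ell$, for $n\ge0$ and $d=n+\ell+1$, we have $a_n=\lfloor d\phi\rfloor-\ell+\varepsilon_\ell(d)$, where
\[
\varepsilon_\ell(d)=\sum_{k\ge0}(-1)^k\,\#\{(m,y)\in S_\ell\mid F_{k-1}m+F_{k-2}y=d\}.
\]
Moreover $|\varepsilon_\ell(d)|<1+\ell^2/(\phi d)$. The number of $d\le x$ with $\varepsilon_\ell(d)\ne0$ is $\#S_\ell\cdot\log_\phi x+O_\ell(1)$, and $\#S_\ell=\ell^2/(2\phi^3)+O(\ell)$.
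\end{theorem}

There are thus quadratically many Fibonacci-like sequences of exceptions, and an automaton that treats them one at a time cannot achieve the bounds of Theorem~\ref{thm:main}.

Renard and Rigo remark that their automatic proofs cannot be run with $\ell$ as a parameter \cite[Sec.~4]{RR}. We show that no choice of numeration system removes this obstacle.

\begin{theorem}\label{thm:undec}
Let $\KK=\{(\ell,x,y)\mid \ell\ge1\text{ and }(x,y)\text{ is a $\PP$-position of }K^\ell\}$. Multiplication is first-order definable in $\langle\N,+,\KK\rangle$. Hence the theory of this structure is undecidable, and no representation of $\N$ by the words of a regular language makes both addition and $\KK$ recognizable by synchronous finite automata.
\end{theorem}

Section~\ref{sec:rec} reduces the game to two equations between infinite words, with data of length $O(\ell)$. Section~\ref{sec:alg} compares $\PP$ with the Wythoff set and proves Theorem~\ref{thm:explicit}. These two sections include quantitative versions of ideas from \cite{HST,KMM2}, which we point out as they occur. Section~\ref{sec:aut} is the core of the article and proves Theorem~\ref{thm:main}. Theorem~\ref{thm:undec} is proved in Section~\ref{sec:param}. In Section~\ref{sec:red} we show that no game $K^{\ell,T}$ has a redundant move; this was known for $K^1,\ldots,K^4$ \cite{RR}. No proof depends on a computer.

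\section{A recursive characterization for $K^{\ell,T}$}\label{sec:rec}

\subsection{Words, representations and automata}\label{ssec:notation}

Infinite words are indexed from $0$, and $\bv[0..n)$ is the prefix of $\bv$ of length $n$. Let $\sigma:a\mapsto ab,\ b\mapsto a$, with fixed point $\bff=abaab\cdots$. The lengths $|\sigma^j(a)|=F_j$ and $|\sigma^j(b)|=F_{j-1}$ lie in $[\phi^{j-1},\phi^{j+1}]$. For a finite word $v$, put
\[
[v]=(|v|,|v|_a),\qquad \delta(v)=|v|_a-|v|/\phi .
\]
Then $[\sigma(v)]=M[v]$, where $M(x,y)=(x+y,x)$. The first coordinate of $M^j(x,y)$ is $F_{j-1}x+F_{j-2}y$. Since $|\sigma(v)|=\phi|v|+\delta(v)$, a direct computation and an induction give
\begin{equation}\label{eq:length}
\delta(\sigma(v))=-\frac{\delta(v)}{\phi},\qquad
|\sigma^j(v)|=\phi^j\bigl(|v|+\kappa_j\delta(v)\bigr),\qquad
\kappa_j=\frac{1-(-\phi^{-2})^j}{\sqrt5}\in[0,1).
\end{equation}

A binary word $d_k\cdots d_0$ is \emph{valid} if it has no factor $11$; leading zeroes are allowed. Its value is $\val(d_k\cdots d_0)=\sum d_iF_i$, and $\rep_F(n)$ is the shortest valid word of value $n$. We use two classical facts \cite[Chap.~9]{AS}. If $d_k\cdots d_0$ is valid with value $n$, then $\bff[0..n)=\sigma^k(a)^{d_k}\cdots\sigma^0(a)^{d_0}$. The number of letters $a$ in this prefix is
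\[
h(n)=\lfloor(n+1)/\phi\rfloor .
\]
In particular $|\delta(v)|<1$ for every factor $v$ of $\bff$. Put $\be(n)=(n,h(n))$ and $n^{(j)}=\val(\rep_F(n)0^j)$. For every valid word $ps$ we get
\begin{equation}\label{eq:digits}
\be(\val(ps))=M^{|s|}\be(\val(p))+\be(\val(s)).
\end{equation}
Hence $\be(n^{(j)})=M^j\be(n)$, and $|n^{(j)}-\phi^jn|<\phi^j$ by \eqref{eq:length}.

A sequence $(c_n)$ is \emph{Fibonacci-automatic} if a finite automaton with output (DFAO) returns $c_{\val(p)}$ on each valid word $p$. The \emph{residual} at $p$ is the map $s\mapsto c_{\val(ps)}$, defined when $ps$ is valid. If there are finitely many residuals, they are the states of such a DFAO, in which the transitions creating $11$ are undefined. A pair of integers is read as two valid words of equal length. For a set of pairs, the residual at $(p,q)$ is the set of continuations leading to an element of the set, and the residuals are the states of the minimal DFA. In both settings, leading zeroes do not affect residuals.

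Following \cite[Sec.~2.2]{RR}, a \emph{$\varphi$-morphism} is a morphism $\mu$ with $f\circ\mu=\sigma\circ f$ for some coding $f$ onto $\{a,b\}$. Regard the letters of $\mu(c)$ as the successors of the state $c$ under the digits $0$ and $1$. Then the letter of index $n$ in a fixed point of $\mu$ is the state reached from its first letter on reading $\rep_F(n)$. Conversely, the DFAO of residuals of a sequence defines a $\varphi$-morphism on its set of states, and the sequence is a coding of a fixed point of this morphism.

\subsection{Rows, columns and diagonals}

Fix $\ell\ge1$ and $T$. \emph{Diagonal $d$} is the line $y-x=d$. A $\PP$-position is \emph{upper} if $y-x>\ell$, \emph{lower} if $x-y>\ell$, and \emph{central} otherwise. All elements of $T$ are central.

\begin{lemma}\label{lem:lines}
The following properties hold.
\begin{enumerate}
\item A non-terminal $\PP$-position is the only $\PP$-position in its row, in its column and in its diagonal. In particular, at most $2\ell+1$ of them are central.
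\item Every row and every column meets $\PP$.
\item The upper and lower $\PP$-positions are respectively $(A_d,B_d)$ and $(B'_d,A'_d)$ for $d>\ell$, where $B_d=A_d+d$, $B'_d=A'_d+d$, and $(A_d)$, $(A'_d)$ are strictly increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
If two positions share a row, column or diagonal and one of them is non-terminal, then the larger one is non-terminal and has the smaller one as an option. This gives (1). So the columns to the left of column $x$ contain finitely many $\PP$-positions. For large $y$, the position $(x,y)$ then has no horizontal or diagonal option in $\PP$, and either it or one of its vertical options is in $\PP$. Rows are treated alike, which gives (2).

Let $(x,x+e)\in\PP$ with $e\ge\ell+2$. The position $(x,x+e-1)$ is non-terminal and not in $\PP$, so it has an option in $\PP$. By (1), this option is not vertical. It therefore lies to the left of column $x$, on a diagonal $\ge e-1$. It follows that, for $d>\ell$, if $\PP$ meets the diagonals $\ge d$, then its leftmost point there is on diagonal $d$. Hence the diagonals $d>\ell$ that meet $\PP$ form an initial interval, on which $A_d$ is strictly increasing. The same holds for $A'_d$. Consecutive terms $B'_d$ thus differ by at least $2$, so infinitely many columns contain neither a lower nor a central position. By (2), $A_d$ is defined for all $d>\ell$, and symmetrically so is $A'_d$.
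\end{proof}

That every diagonal is eventually occupied is the saturation lemma of \cite{HST}. We need it to happen within a distance linear in $\ell$.

\begin{lemma}\label{lem:central}
We have $\frac32d-O(\ell)\le A_d,A'_d\le2d+O(\ell)$. Every diagonal meets $\PP$, and the coordinates of all central positions are less than $110\ell$.
\end{lemma}

\begin{proof}
Central positions occupy at most $c=3\ell+2$ rows and at most $c$ columns. For $x\in\N$, let $\pi(x)$ and $\pi'(x)$ count the terms $B_e\le x$ and $B'_e\le x$. Since $B_e\ge2e-\ell-1\ge2(e-\ell)$, we have $\pi(x)\le x/2$. Write $k=d-\ell$. Counting the rows up to $A'_d$ gives $A'_d\le k+c+A'_d/2$. So $A'_d\le2k+2c$ and $B'_d\le3k+2c+\ell$, whence $\pi'(x)\ge x/3-c$. Counting the columns up to $A_d$ now gives $A_d+1\ge k+A_d/3-c$. So $A_d\ge\frac32(k-c-1)$ and $B_d\ge\frac52k-\frac32(c+1)$, whence
\[
\pi(x)\le\tfrac25x+c.
\]
The same estimates hold with rows and columns exchanged.

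By that exchange, it remains to treat a diagonal $d$ with $0\le d\le\ell$. Suppose that it has no $\PP$-position in the columns $0,\ldots,z$. For $\ell<x\le z$, the position $(x,x+d)$ has an option in $\PP$. This option is either horizontal, and then central or upper, or vertical, and then central or lower. Therefore
\[
z-\ell\le2c+\pi(z+\ell)+\pi'(z)\le4c+\tfrac45z+\tfrac25\ell,
\]
and $z\le67\ell+40\le107\ell$. So the diagonal contains a $\PP$-position with both coordinates at most $108\ell+1$. If it contains several, they are all terminal by Lemma~\ref{lem:lines}.
\end{proof}

\subsection{Two word equations}

Put $N=\ell+1$ if $T=\Delta_\ell$, and $N=110\ell$ otherwise. In both cases $N$ exceeds the coordinates of all central positions, because in $K^\ell$ every diagonal $d$ with $|d|\le\ell$ meets $T$. Define $\bt=t_0t_1\cdots$ by $t_i=a$ if $N+i$ is some $A_d$, and $t_i=b$ if it is some $B'_d$. Define $\bt'$ by $t'_i=a$ if $N+i$ is some $A'_d$, and $t'_i=b$ if it is some $B_d$. The next statement is a form of the string update rule of \cite{HST}.

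\begin{proposition}\label{pro:words}
There are non-empty words $u,u'$ of length at most $N+\ell$ such that
\begin{equation}\label{eq:words}
\bt=u\,\sigma(\bt'),\qquad\bt'=u'\sigma(\bt).
\end{equation}
For $K^\ell$, both $\bt$ and $\bt'$ equal
\begin{equation}\label{eq:wl}
\bw_\ell=a^\ell\sigma(\bw_\ell)=a^\ell\,\sigma(a)^\ell\,\sigma^2(a)^\ell\cdots,
\end{equation}
where the block $\sigma^k(a)^\ell$ starts at index $\ell(F_{k+1}-2)$.
\end{proposition}

\begin{proof}
Let $D>\ell$ be least with $A_D\ge N$, so that $D\le N+\ell+1$. If $t_i=a$, then $N+i=A_d$ with $d=D+|\bt[0..i)|_a$, and
\[
B_d-N=(D-1)+\bigl(|\sigma(\bt[0..i))|+1\bigr).
\]
As $i$ varies, the last bracket runs through the indices of the letters $b$ in $\sigma(\bt)$. For $d<D$ we have $B_d-N\le D-2$. Hence $\bt'=u'\sigma(\bt)$ with $|u'|=D-1$, and the other equation is symmetric. For $K^\ell$, the columns $0,\ldots,\ell$ meet $T$, so $D=\ell+1$ and $u'$ has no letter $b$. Finally, $F_0+\cdots+F_{k-1}=F_{k+1}-2$.
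\end{proof}

The factorization \eqref{eq:wl} is equivalent to the description of the gaps in \cite{KMM2}.

\section{An algebraic characterization}\label{sec:alg}

Let $\operatorname{col}(T)$, $\operatorname{row}(T)$ and $\operatorname{diag}(T)$ be the numbers of columns, rows and diagonals meeting $T$, and put
\[
\xi=\operatorname{col}(T)-\operatorname{diag}(T),\qquad\xi'=\operatorname{row}(T)-\operatorname{diag}(T).
\]
Let $n_0=\ell$ for $K^\ell$, where $\xi=\xi'=-\ell$, and let $n_0=N$ otherwise. For $n>n_0$, set $X_n=A_{n+\xi'-\xi}-\xi$ and $X'_n=A'_{n+\xi-\xi'}-\xi'$. All but finitely many $\PP$-positions are then
\begin{equation}\label{eq:translate}
(\xi,\xi')+(X_n,X_n+n)\quad\text{or}\quad(\xi,\xi')+(X'_n+n,X'_n).
\end{equation}
The following is a quantitative form of the offset theorem of \cite{HST}. As in that paper, the cells lying between two lattice paths are transported by a unimodular map. We obtain this map from a count in the style of Lambek and Moser \cite{LM}.

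\begin{proposition}\label{pro:sparse}
For $x\ge2$, we have $X_n=X'_n=\lfloor n\phi\rfloor$ for all but $O(\ell^2\log x)$ integers $n\in(n_0,x]$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:lines} and~\ref{lem:central}, central positions occupy exactly $2\ell+1+\xi$ columns. Let $m,n>n_0$, and put $d=m+\xi'-\xi$, $e=n+\xi-\xi'$ and $z=m+n+\xi-1$. Then $d,e>\ell$ and $z\ge N$. Counting the columns $0,\ldots,z$ gives
\[
\#\{i>\ell\mid A_i\le z\}+\#\{i>\ell\mid B'_i\le z\}=(d-\ell)+(e-\ell)-1.
\]
So exactly one of $A_d\le z$ and $B'_e\le z$ holds. Equivalently, exactly one of $m+n\le X_m$ and $m\le X'_n$ holds. Also, exactly one of $n<m/\phi$ and $m-n<n/\phi$ holds. For $m>n_0$ and $y\in\mathbb Z$, define
\[
\chi(m,y)=\one_{m+y\le X_m}-\one_{y<m/\phi},\qquad\text{so that}\qquad X_m-\lfloor m\phi\rfloor=\sum_y\chi(m,y),
\]
and define $\chi'$ in the same way from $X'$. The argument above and its mirror image give
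\begin{equation}\label{eq:chi}
\chi(m,n)=-\chi'(n,m-n),\qquad\chi'(m,n)=-\chi(n,m-n)\qquad(m,n>n_0).
\end{equation}

Call $(m,y)$ a \emph{defect} if $\chi$ or $\chi'$ is non-zero there, and a \emph{seed} if moreover $y\le n_0$. A defect satisfies $y>\min(X_m-m,X'_m-m,m/\phi)\ge m/2-O(\ell)$, by Lemma~\ref{lem:central}. So there are $O(\ell^2)$ seeds. If a defect $(m,n)$ is not a seed, then $M^{-1}(m,n)=(n,m-n)$ is a defect by \eqref{eq:chi}, and its coordinates have a smaller positive sum. Thus each defect is reached from a seed by iterating $M$ through defects. Along such a chain, the first coordinates are positive and obey the Fibonacci recurrence, so $O(\log x)$ of them are at most $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For $K^\ell$ we have $\chi=\chi'$, $a_n=A_d$ and $X_m=A_m+\ell\ge m+\ell$. So $\chi(m,y)=\one_{m<\phi y}$ whenever $y\le\ell<m$, and the set of seeds is $S_\ell$. For $z\in S_\ell$ and $k\ge1$, both coordinates of $M^kz$ exceed $\ell$. By \eqref{eq:chi}, the defects are exactly the points $M^kz$ with $k\ge0$ and $z\in S_\ell$, each obtained once, and $\chi(M^kz)=(-1)^k$. Summing over the defects with first coordinate $d$ gives the formula.

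For fixed $d$, the non-zero values $\chi(d,y)$ have the same sign, and the corresponding $y$ lie on one side of $d/\phi$. So $|\varepsilon_\ell(d)|$ is their number. The form
\[
Q(m,y)=y^2+my-m^2=(y-m/\phi)(y+m\phi)
\]
satisfies $Q\circ M=-Q$, and $0<Q<\ell^2$ on $S_\ell$. Each defect $(d,y)$ has $y>0$, hence $|y-d/\phi|<\ell^2/(\phi d)$. This proves the bound on $\varepsilon_\ell(d)$. In particular, a large $d$ carries at most one defect, while each seed produces $\log_\phi x+O_\ell(1)$ defects with $d\le x$. Finally, $S_\ell$ is the set of lattice points of a right triangle with legs $\ell/\phi$ and $\ell/\phi^2$.
\end{proof}

\begin{example}\label{exa:small}
The set $S_1$ is empty, so $\varepsilon_1=0$. Since $S_2=\{(3,2)\}$, the sequence $\varepsilon_2$ equals $1,-1,1,\ldots$ at the Fibonacci numbers $3,5,8,\ldots$ and vanishes elsewhere. Since $S_3=\{(4,3)\}$, the same holds for $\varepsilon_3$ at the Lucas numbers $4,7,11,\ldots$. For $\ell=4$, the seeds $(5,4)$ and $(6,4)$ produce $5,9,14,\ldots$ and $6,10,16,\ldots$:
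\[
\begin{array}{c|ccccccccccccc}
d&5&6&7&8&9&10&11&12&13&14&15&16&17\\\hline
A_d&5&6&7&8&9&11&13&15&17&19&20&22&23\\
\varepsilon_4(d)&1&1&0&0&-1&-1&0&0&0&1&0&1&0
\end{array}
\]
\end{example}

\section{Automatic and morphic characterizations}\label{sec:aut}

The heuristic of \cite[Sec.~2.2]{RR} sorts integers by what is seen after appending a few digits to their representations. We allow any number of digits and bound the number of classes. The class of an integer will be determined by $O(\log\ell)$ windows of bounded length, and on long intervals all these windows are governed by a single point of the circle. For state complexity results on shifts and linear subsequences in the Fibonacci system, see \cite{MPSV,MRS}.

\subsection{Counting the classes}

\begin{proposition}\label{pro:classes}
Let $L\ge2$. Let $\bt,\bt'$ satisfy \eqref{eq:words} with $1\le|u|,|u'|\le L$, and let $\bv=z\bt$ with $z\in\{a,b\}^*$ and $|z|\le L$. Put $H(n)=|\bv[0..n)|_a$. Write $m\sim n$ if
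\[
H(m^{(j)}+r)-h(m^{(j)})=H(n^{(j)}+r)-h(n^{(j)})\quad\text{for all }j\ge0\text{ and }0\le r\le F_j.
\]
Then $H-h=O(L)$, and $\sim$ has $O(L\log^3L)$ classes. The implied constants are absolute.
\end{proposition}

\begin{proof}
Let $(\bt_j,u_j)$ be $(\bt,u)$ for even $j$ and $(\bt',u')$ for odd $j$. Iterating \eqref{eq:words} gives
\[
\bt_j=u_j\,\sigma(u_{j+1})\,\sigma^2(u_{j+2})\cdots,\qquad
\bv=z_j\,\sigma^j(\bt_j),\qquad z_j=z\,u_0\,\sigma(u_1)\cdots\sigma^{j-1}(u_{j-1}).
\]
Put $H_j(i)=|\bt_j[0..i)|_a$ and $\delta_j(i)=H_j(i)-i/\phi$.

\medskip\noindent\emph{Step 1: tiles.}
Cut $\bt_j$ into the factors $\sigma^k(c)$, where $c$ runs through the letters of $u_{j+k}$. We call them \emph{tiles of level $k$}, and identify a tile with the closed interval between the lengths of the prefixes that end just before and just after it. Each level has between $1$ and $L$ tiles. So the points $i$ of a tile of level $k$ satisfy $i=O(L\phi^k)$, and $O(L\log x)$ tiles meet $[0,x]$ for $x\ge2$.

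Let $I$ be a tile of level $k$ starting at $i_0$. It is either a prefix of $\bff$, or the letter $b$ at level $0$. Therefore
\begin{equation}\label{eq:tile}
H_j(i)=\lfloor i/\phi+\beta_I\rfloor\qquad(i\in I),
\end{equation}
with $\beta_I=\delta_j(i_0)+1/\phi$ in the first case and $\beta_I=\delta_j(i_0)+2/\phi-1$ in the second. Put
\[
\gamma_j=1/\phi+\sum_{k\ge0}(-\phi)^{-k}\delta(u_{j+k}).
\]
This number is $O(L)$ and depends only on the parity of $j$. By \eqref{eq:length},
\begin{equation}\label{eq:beta}
\beta_I-\gamma_j=O(L\phi^{-k})=O(L^2/i)\qquad(i\in I,\ i\ge1).
\end{equation}
In particular $\delta_j(i)=O(L)$ for all $i$, and so $H-h=O(L)$.

\medskip\noindent\emph{Step 2: locating the windows.}
Consider the rescaled length
\[
\Lambda_j(i)=\phi^{-j}\bigl|z_j\,\sigma^j(\bt_j[0..i))\bigr|=\phi^{-j}|z_j|+i+\kappa_j\delta_j(i),
\]
in which, by \eqref{eq:length},
\begin{equation}\label{eq:zj}
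\phi^{-j}|z_j|=\phi^{-j}|z|+\sum_{k=1}^j\phi^{-k}\bigl(|u_{j-k}|+\kappa_{j-k}\delta(u_{j-k})\bigr).
\end{equation}
It has four properties.
\begin{itemize}
\item[(a)] $1/\phi\le\Lambda_j(i+1)-\Lambda_j(i)\le\phi$.
\item[(b)] $\Lambda_j(i)=i+O(L)$.
\item[(c)] $\Lambda_j(i)-i$ varies by $O(1)$ on each tile of $\bt_j$, and on the half-line $i\ge L^2$.
\item[(d)] $\Lambda_{j+2}(i)-\Lambda_j(i)=O(L\phi^{-j})$.
\end{itemize}
Property (a) is the bound on the lengths of $\sigma^j(a)$ and $\sigma^j(b)$. Properties (b) and (c) follow from \eqref{eq:tile}, \eqref{eq:beta} and \eqref{eq:zj}. For (d), replace $j$ by $j+2$. The terms $\phi^{-j}|z|$ and $\kappa_j\delta_j(i)$ change by $O(L\phi^{-j})$. The sum in \eqref{eq:zj} gains two terms of that size, and its $k$th term changes by $O(L\phi^{-k}\phi^{-2(j-k)})$. These changes add up to $O(L\phi^{-j})$.

We discard the integers $m<C_1L$, where $C_1$ is an absolute constant, large enough for all indices below to exist and be non-negative. Let $i_j(m)$ be the largest $i$ with $\Lambda_j(i)\le m$. By (a) and (b),
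\[
\Lambda_j(i_j(m))=m+O(1),\qquad i_j(m)=m+O(L),\qquad0\le i_j(m+1)-i_j(m)\le2,
\]
and $i_j$ takes each value at most twice.

Let $J=\lceil\log_\phi L\rceil$. Put $\bar\jmath=j$ for $j<J$, and otherwise let $\bar\jmath\in\{J,J+1\}$ have the parity of $j$. Summing (d) gives $\Lambda_j-\Lambda_{\bar\jmath}=O(1)$. Recall that $|m^{(j)}-\phi^jm|<\phi^j$ and $F_j\le\phi^{j+1}$. By (a), there is an absolute integer $R$, independent of $C_1$, such that for all $j\ge0$,
\begin{equation}\label{eq:cover}
\phi^j\Lambda_j\bigl(i_{\bar\jmath}(m)-R\bigr)\le m^{(j)}\le m^{(j)}+F_j\le\phi^j\Lambda_j\bigl(i_{\bar\jmath}(m)+R\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the windows determine the class.}
We claim that $m\sim n$ as soon as
\begin{equation}\label{eq:crit}
H_j(m+e)-h(m)=H_j(n+e)-h(n)\quad\text{whenever }j\le J+1,\ |m+e-i_j(m)|\le R.
\end{equation}
Fix any $j\ge0$, and put $i=i_{\bar\jmath}(m)-R$ and $i'=i+n-m$. As $\bt_j=\bt_{\bar\jmath}$, condition \eqref{eq:crit} shows that the same word $w$ of length $2R$ occurs in $\bt_j$ at $i$ and at $i'$, and that
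\[
\bigl[\bt_j[0..i')\bigr]-\bigl[\bt_j[0..i)\bigr]=\be(n)-\be(m).
\]
So $\sigma^j(w)$ occurs in $\bv=z_j\sigma^j(\bt_j)$ after two prefixes whose vectors differ by $M^j(\be(n)-\be(m))=\be(n^{(j)})-\be(m^{(j)})$. Hence
\[
H(x+n^{(j)}-m^{(j)})-H(x)=h(n^{(j)})-h(m^{(j)})
\]
for $\phi^j\Lambda_j(i)\le x\le\phi^j\Lambda_j(i+2R)$. By \eqref{eq:cover}, the claim follows.

Call an interval $Y$ of integers \emph{steady} if, for each $j\le J+1$, the set $i_j(Y)$ lies in one tile of $\bt_j$ or in $[L^2,\infty)$. By (c), there is an absolute $R'\ge R$ such that $i_j(m)-m$ varies by at most $R'-R$ on any steady interval. For such a $Y$, with least element $m_0$, put
\[
W_j=\{e\in\mathbb Z\mid|m_0+e-i_j(m_0)|\le R'\}.
\]
By the claim, the class of $m\in Y$ is determined by its \emph{list}
\[
\bigl(H_j(m+e)-h(m)\bigr)_{j\le J+1,\ e\in W_j},
\]
which has $O(J)$ entries. For $e\in W_j$ and $m\in Y$, we have $e=O(L)$ and $|m+e-i_j(m)|\le2R'$.

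Let $\theta\in[0,1)$ be the fractional part of $(m+1)/\phi$. If $m+e$ lies in the tile $I$ of $\bt_j$, then \eqref{eq:tile} gives
\begin{equation}\label{eq:entry}
H_j(m+e)-h(m)=\lfloor\theta+(e-1)/\phi+\beta_I\rfloor .
\end{equation}

\medskip\noindent\emph{Step 4: the range $m\le C_2L^3$.}
The absolute constant $C_2$ is chosen in Step 5. Discard $m$ if, for some $j\le J+1$, the index $i_j(m)$ is within $2R'+2$ of an endpoint of a tile of $\bt_j$. For each $j$ only $O(L\log L)$ tiles are involved, so we discard $O(L\log^2L)$ integers. The others form $O(L\log^2L)$ intervals. On each of them, $i_j(m)$ stays in one tile, because it moves by at most $2$ at a time. So the interval is steady, and the indices $m+e$ with $e\in W_j$ stay in that tile too.

By \eqref{eq:entry}, each entry of the list is then a fixed non-decreasing function of $\theta\in[0,1)$ with at most one jump. Hence the list takes $O(J)$ values on the interval. Counting each discarded integer as a class, this range meets $O(L\log^3L)$ classes.

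\medskip\noindent\emph{Step 5: the range $m>C_2L^3$.}
For large $C_2$, this range is a single steady interval. Compare the list of $m$ with the \emph{ideal list}, obtained by replacing $\beta_I$ with $\gamma_j$ in \eqref{eq:entry}. As before, the ideal list takes $O(J)$ values. By \eqref{eq:beta}, we have $\beta_I-\gamma_j=O(1/(C_2L))$. So an entry can differ from the ideal one only by $\pm1$, and only if $\theta+(e-1)/\phi+\gamma_j$ is within $O(1/(C_2L))$ of an integer.

Suppose that this happens for $(j,e)$ and $(j',e')$, with $j\equiv j'\pmod2$ and $e\ne e'$. Then $(e-e')/\phi$ is within $O(1/(C_2L))$ of an integer, while $e-e'=O(L)$. For large $C_2$ this is impossible, since $k/\phi$ is at distance $\Omega(1/|k|)$ from $\mathbb Z$ for every integer $k\ne0$.

An entry and its ideal value depend only on $e$ and the parity of $j$. Thus the list is determined by the ideal list together with, for each parity, at most one offset $e\in\bigcup_jW_j$ and a sign. This range meets $O(J^3)$ classes, which ends the proof.
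\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
Lemma~\ref{lem:lines} gives the form of the $\PP$-positions, with $g(d)=A_d-\lfloor d\phi\rfloor$ and $g'(d)=A'_d-\lfloor d\phi\rfloor$. By Proposition~\ref{pro:words}, we may apply Proposition~\ref{pro:classes} with $L=O(\ell)$ to any word $\bv=z\bt=v_0v_1\cdots$ with $|z|=O(\ell)$. Put $E=H-h$.

The \emph{type} of a valid word $p$ records the class of $m=\val(p)$ and whether $p$ ends with $1$. Let $ps$ be valid, and put $j=|s|$, $r=\val(s)<F_j$ and $x=\val(ps)$. By \eqref{eq:digits},
\[
E(x)=H(m^{(j)}+r)-h(m^{(j)})-h(r),
\]
and $v_x=a$ exactly when $H(m^{(j)}+r+1)>H(m^{(j)}+r)$. So the type of $p$ determines the residual of the sequence $(E(x),v_x)$ at $p$. This sequence therefore has $O(\ell\log^3\ell)$ residuals. The word in (2) is of the form $z\bt$ with $|z|=N-\ell-1$, so (2) follows.

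\medskip\noindent\emph{Proof of (1).}
The letters $a$ of $\sigma(\bt)$ have indices $i+|\bt[0..i)|_a$ for $i\ge0$. Since $\bt'=u'\sigma(\bt)$, there is an index $d_0=O(\ell)$ with
\[
A'_{d_0+i}=N+|u'|+i+|\bt[0..i)|_a\qquad(i\ge0).
\]
Take $z=b^{d_0}$. As $\lfloor d\phi\rfloor=d+h(d-1)$, we obtain
\[
g'(d)=N+|u'|-d_0+E(d)+\bigl(h(d)-h(d-1)\bigr)\qquad(d\ge d_0).
\]
The last bracket is a shift of the Fibonacci word, so a fixed DFAO computes it. Taking a product with this DFAO multiplies the number of states by a constant. The values at $d<d_0$ affect only the residuals at words of value less than $d_0$, and there are at most $d_0$ of those residuals. Exchanging rows and columns gives the result for $g$.

\medskip\noindent\emph{Proof of (3).}
Choose $z$ of length $N$ so that $v_x=a$ exactly when $x$ is some $A_d$. Since $x^{(1)}=x+h(x)$, the pair $(x,y)$ is an upper $\PP$-position if and only if
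\begin{equation}\label{eq:upper}
v_x=a\quad\text{and}\quad y-x^{(1)}=\ell+1+E(x).
\end{equation}
Let $(p,q)$ be a pair of valid words with values $(m,n)$, and put $\omega=\be(n)-\be(m^{(1)})=(\omega_1,\omega_2)$. Note that $\omega_2=\omega_1/\phi+O(1)$. Suppose that $(ps,qs')$ represents $(x,y)$, with $|s|=|s'|=j$. By \eqref{eq:digits}, $y-x^{(1)}$ is the first coordinate of
\[
M^j\omega+\be(\val(s'))-M\be(\val(s)).
\]
So the residual of the set \eqref{eq:upper} at $(p,q)$ is determined by the type of $p$, by $\omega$, and by whether $q$ ends with $1$.

The same expression shows that $y-x^{(1)}=\phi^j(\omega_1+O(1))$. Also $|E(x)-E(m^{(j)})|\le F_j$. Hence, if the residual is non-empty, then for some $j$,
\[
\omega_1=\phi^{-j}\bigl(\ell+1+E(m^{(j)})\bigr)+O(1).
\]
The numbers $E(m^{(j)})$ are $O(\ell)$ and depend only on $j$ and the type of $p$. For a given type, each $j\le\log_\phi\ell$ thus allows $O(1)$ vectors $\omega$, and all larger $j$ together allow $O(1)$ more. The set of upper positions has $O(\ell\log^4\ell)$ residuals, and symmetrically so has the set of lower positions.

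Now consider their union. If $p\ne q$, the prefix $(p,q)$ already decides whether $x<y$ or $x>y$, so the residual is one of those just counted. If $p=q$, then $\min(x,y)\ge\phi^j(m-1)$ and $|x-y|<\phi^{j+1}$. Upper and lower positions satisfy $\min(x,y)\le2|x-y|+O(\ell)$ by Lemma~\ref{lem:central}, so the residual is empty unless $m=O(\ell)$. Finally, up to leading zeroes, the representations of the non-terminal central positions have $O(\ell\log\ell)$ prefixes in total. Adding these positions changes only the residuals at those prefixes.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bounds]
Consider $K^\ell$; we may assume $\ell\ge20$. The word $\bw_\ell$ begins with $a^{\ell+1}$. So $A_d=d$ and $g(d)=-\lfloor d/\phi\rfloor$ for $\ell<d\le2\ell+1$. Hence $g$ takes $\Omega(\ell)$ values, which settles (1).

Let $Z$ be the set of integers in $[0.8\,\ell,\ell]$ whose representation ends with $1$. These are indices of letters $b$ in $\bff$, so $\#Z=\Omega(\ell)$. Take $j$ large in terms of $\ell$. In \eqref{eq:wl}, the block $\sigma^{j-2}(a)^\ell$ starts before the index $0.73\,\ell\phi^j$ and ends after $1.17\,\ell\phi^j$. It therefore contains all indices $m^{(j)}+r$ with $m\in Z$ and $0\le r<F_{j-1}$.

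The word $\sigma^{j-2}(a)$ is primitive, since its length $F_{j-2}$ is coprime to its number $F_{j-3}$ of letters $a$. So factors of the block that have length $F_{j-2}$, and start at indices incongruent modulo $F_{j-2}$, are distinct. Now
\[
m^{(j)}=F_{j-1}m+F_{j-2}h(m)\equiv F_{j-1}m\pmod{F_{j-2}},
\]
and these residues are distinct for $m\in Z$. We conclude:
\begin{itemize}
\item[$(*)$] For distinct $m,n\in Z$, any $F_{j-2}$ consecutive integers in $[0,F_{j-1})$ include an $r$ such that $\bw_\ell$ has different letters at $m^{(j)}+r$ and $n^{(j)}+r$.
\end{itemize}
The representation of length $j$ of any $r<F_{j-1}$ begins with $0$, so it may follow both $\rep_F(m)$ and $\rep_F(n)$. These two words thus reach different states in any DFAO for $\bw_\ell$, which settles (2).

For (3), let $p=\rep_F(m)$ and $q=\rep_F(n)$ with distinct $m,n\in Z$. We separate $(0p,p0)$ from $(0q,q0)$. By \eqref{eq:upper}, an upper position $(m^{(j)}+r,y)$ with $0\le r<F_{j-1}$ satisfies $y-m^{(j+1)}=\phi r+O(\ell)$. So there is an absolute $C\ge2$ such that $0\le y-m^{(j+1)}<F_j$ whenever $C\ell\le r<F_{j-1}-C\ell$. For large $j$, this range contains $F_{j-2}$ consecutive integers. Column $x$ corresponds to the index $x-\ell-1$ of $\bw_\ell$. By $(*)$, there is an $r$ in this range for which exactly one of the columns $m^{(j)}+r$ and $n^{(j)}+r$ contains an upper position, say the first.

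That position is represented by $(0ps,p0s')$ with $|s|=|s'|=j$. The pair $(0qs,q0s')$ represents a position above the main diagonal in column $n^{(j)}+r$, whose only $\PP$-position is lower. So the first pair is accepted and the second is rejected. The DFA has at least $\#Z$ states.
\end{proof}

\section{Letting the parameter vary}\label{sec:param}

The products $\ell F_k$ mark the block boundaries in \eqref{eq:wl}. The next lemma lets a first-order formula find them.

\begin{lemma}\label{lem:first}
For $\ell\ge1$ and $k\ge0$, the first occurrence of $\bff[0..F_{k+2}-2)$ in $\bw_\ell$ starts at index $\ell(F_{k+1}-2)$.
\end{lemma}

\begin{proof}
Put $p_0=a$ and $p_{k+1}=\sigma(p_k)a$. By induction, $p_k=\sigma^k(a)\cdots\sigma(a)a$ is the prefix of $\bff$ of length $F_{k+2}-2$. We show that it first occurs in $\bw_\ell$ just after the prefix $q_k=a^\ell\cdots\sigma^{k-1}(a)^\ell$. This is clear for $k=0$, where $q_0$ is empty.

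The word $p_{k+1}$ begins with $ab$, whereas $\bw_\ell=a^\ell\sigma(\bw_\ell)$ begins with $a^{\ell+1}$. So every occurrence of $p_{k+1}$ lies inside $\sigma(\bw_\ell)$. There, the letters $a$ are exactly the first letters of the images of letters. As $\sigma$ is injective, $\sigma(p_k)a$ occurs precisely after the prefixes $a^\ell\sigma(q)$ such that $qp_k$ is a prefix of $\bw_\ell$. The shortest is $a^\ell\sigma(q_k)=q_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The letter of index $i$ in $\bw_\ell$ is $a$ if and only if $(\ell,\ell+1+i,y)\in\KK$ for some $y>\ell+1+i$. So $\bw_\ell$ is definable uniformly in $\ell$. The word $ab\,\bw_1$ is fixed by $\sigma$, so it equals $\bff$, which is therefore definable too. By Example~\ref{exa:small}, an integer $d\ge3$ is a Fibonacci number if and only if no $x$ satisfies both $(2,x,x+d)\in\KK$ and $(1,x+1,x+1+d)\in\KK$. Thus the set of Fibonacci numbers and its successor function are definable. First occurrence is a first-order notion, so Lemma~\ref{lem:first} defines the relation
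\begin{equation}\label{eq:prod}
\text{``$y$ is a Fibonacci number and $z=xy$''}.
\end{equation}
Quotients and remainders upon division by a positive Fibonacci number are then definable.

Write $U_n=F_{n-2}$ for the usual indexing, and call $F_n$ the \emph{code} of $n\ge1$. The number $U_n=2F_n-F_{n+1}$ is definable from the code of $n$. So is the parity of $n$, by \eqref{eq:prod} and Cassini's identity $U_{n+1}^2-U_nU_{n+2}=(-1)^n$. For $m\ne2$, we have $m\mid n$ if and only if $U_m\mid U_n$. Hence successor and divisibility are definable on codes. By a theorem of Robinson \cite{Robinson}, addition and multiplication of positive integers are first-order definable from successor and divisibility. So both operations are definable on codes.

It remains to recover an integer from its code. Expanding $\phi^{kn}=(U_n\phi+U_{n-1})^k$ and comparing the coefficients of $\phi$ gives the classical congruence
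\[
U_{kn}/U_n\equiv k\,U_{n-1}^{k-1}\pmod{U_n}.
\]
Cassini's identity gives $U_{n-1}^4\equiv1\pmod{U_n}$. For $x\ge1$, take $k=4x+1$ and $n=k+2$, so that $U_n>k$. Then $4x+1$ is the remainder of $U_{kn}/U_n$ modulo $U_n$. The codes of $n$ and $kn$ are definable from that of $x$. So the map $F_x\mapsto x$ is definable, and multiplication transfers from codes to integers.

The theory of $\langle\N,+,\times\rangle$ is undecidable, whereas a structure presented by synchronous finite automata has a decidable first-order theory \cite{KN}. This gives the last two assertions.
\end{proof}

\section{No redundant moves in $K^{\ell,T}$}\label{sec:red}

A move $(i,0)$, $(0,i)$ or $(i,i)$ is \emph{redundant} if forbidding it leaves $\PP$ unchanged. This cannot happen if, from some non-terminal position, it is the only move into $\PP$.

\begin{theorem}
For every $\ell\ge1$ and $T\subseteq\Delta_\ell$, the game $K^{\ell,T}$ has no redundant move.
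\end{theorem}

\begin{proof}
Fix $i\ge1$, and consider $(B'_d+i,A'_d)$ with $B'_d\ge N$. The only $\PP$-position in its row is reached by the move $(i,0)$. The one on its diagonal has height $A'_{d+i}>A'_d$. The one in its column is upper, or lower with an index greater than $d$, so it is also too high to be an option. Thus $(i,0)$ is not redundant, and symmetrically neither is $(0,i)$.

For $(i,i)$, we look for an upper position $(x,y)$ such that column $x+i$ contains an upper position and row $y+i$ contains a lower one. The former is on a diagonal greater than $y-x$, hence above $(x+i,y+i)$, and the latter is to the right of that point. So $(i,i)$ will be the only move from $(x+i,y+i)$ into $\PP$.

By \eqref{eq:translate}, we need an $n$ such that $X_n+i$ is a term of $X$ and $X_n+n+i$ is a term of $X'$. The exceptional indices of Proposition~\ref{pro:sparse} have density zero. It is therefore enough that, for a set of $n$ of positive density, both $\lfloor n\phi\rfloor+i$ and $\lfloor n\phi^2\rfloor+i$ have the form $\lfloor m\phi\rfloor$.

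An integer $k\ge1$ has this form exactly when the fractional part $\{-k/\phi\}$ lies in $(0,1/\phi)$. With $\theta=\{n\phi\}$ and $\tau=\{-i/\phi\}\notin\{0,1/\phi\}$, the two conditions become
\[
\{\tau+\theta/\phi\}\in(0,1/\phi)\quad\text{and}\quad\{\tau-\theta/\phi^2\}\in(0,1/\phi).
\]
If $\tau<1/\phi$, they hold for all $\theta$ close to $0$. If $\tau>1/\phi$, they hold for all $\theta$ close to $1$, where both quantities approach $\tau-1/\phi^2\in(0,1/\phi)$. The equidistribution of $\{n\phi\}$ concludes the proof.
\end{proof}

\section{Conclusions}

Changing finitely many outcomes in Wythoff game always leaves a set of $\PP$-positions that a Fibonacci automaton recognizes. Outside the terminal triangle, an automaton of nearly linear size is enough. Each single game thus has a decidable first-order theory with addition, while the family $(K^\ell)_{\ell\ge1}$ does not.

Our upper and lower bounds differ by powers of $\log\ell$. We have not determined the exact order of growth, either for $K^\ell$ or for the worst choice of $T$.

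\bigskip\hrule\bigskip
\noindent 2020 {\it Mathematics Subject Classification}: Primary 91A46; Secondary 11B85, 68Q45, 03B25.

\noindent\emph{Keywords:} Wythoff game; terminal positions; Fibonacci-automatic sequence; state complexity; undecidability.
\bigskip\hrule

\end{document}
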